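# SMPG: SHORTLIST-BASED MULTI-AGENT POLICY GRADIENT AND THE COMPUTATIONAL PRICE OF BYZANTINE ATTACKERS IN TABULAR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When cooperating agents have different losses, Byzantine attackers can pass for honest agents with unusual preferences, and some team performance is necessarily lost. We determine how much for tabular problems with a fixed horizon $T$. Suppose that a fraction $\epsilon<1/2$ of the agents is compromised, the agents' losses under each policy have standard deviation at most $\sigma$, and the initial policy has distribution mismatch coefficient $C$. For small $\sigma$, the best worst-case excess loss with unlimited computation has order $\sigma\sqrt{\epsilon/(1-2\epsilon)}$. We design a polynomial-time method that adds $O(T\sigma\sqrt{C\epsilon})$ to this. We then prove that, for $T\ge2$ and $C\ge32$, no efficient method avoids a term of order $\sigma\sqrt{C\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms.

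## 1. INTRODUCTION

In cooperative multi-agent reinforcement learning (RL), the agents share an environment, each has a private loss, and the team seeks a policy with small average loss [1]. Information about these losses must be communicated, and compromised agents can falsify it. Cao and Lai [2] proposed to protect policy gradient by taking the geometric median of the messages. Their stationarity bound depends on the distance between local gradients and the team gradient, which does not vanish when the losses differ. This leaves open how good a policy such a team can learn.

Most sharp guarantees for Byzantine-robust RL concern agents with a common reward. This is the setting of [3, 4] for policy gradient, [5] for value iteration and [6] for Q-learning. For different rewards, [7] showed that exact policy evaluation is impossible in general. [8] recovered the attack-free limit, but only for attacks on redundant communication links. In supervised learning, [9, 10] obtained optimal error floors in terms of the Euclidean dissimilarity of gradients. In RL that quantity depends on the parameterization, and a small gradient need not indicate a good policy.

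In this paper, we measure disagreement by the largest standard deviation $\sigma$, across agents, of the loss of a policy. We consider tabular problems with horizon $T$ in which no policy visits a state-action pair more than $C$ times as often as the initial policy does. For a fraction $\epsilon<1/2$ of attackers, fixed $T\ge2$ and $C\ge32$, the best guarantee on the excess loss that is proportional to $\sigma$ has order

$$\sigma\sqrt{\frac{\epsilon}{1-2\epsilon}}\ \ \text{with unlimited computation},\qquad \sigma\sqrt{\frac{\epsilon}{1-2\epsilon}}+\sigma\sqrt{C\epsilon}\ \ \text{in polynomial time}.$$

The second lower bound assumes that NP has no randomized quasi-polynomial-time algorithms. The matching upper bound is attained by a shortlist-based multi-agent policy gradient method (SMPG), which uses one round of communication. Without attackers, distribution mismatch only increases the number of samples needed. Our result shows that with attackers it creates an error floor for efficient algorithms that more samples cannot remove. With two actions per state, this floor can be exponential in the horizon.

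The closest earlier work is in robust statistics. [11] gave efficient mean estimators for norms in which the largest variance can be approximated by a convex relaxation. Our algorithm follows this approach with a relaxation designed for Markov decision processes. Hardness of computing the variance does not imply hardness of estimation, because a reduction must also produce honest data that satisfy the promise. [12] met this difficulty for resilient distributions by assuming a nonstandard unique version of the small-set expansion hypothesis. For our problem we construct the required uniqueness directly from satisfiability, and two decision steps then give the sharp factor $\sqrt C$.

## 2. MODEL

Consider a finite Markov decision process (MDP) with state layers $\mathcal S_1,\dots,\mathcal S_T$, initial distribution $\rho$ on $\mathcal S_1$, and a kernel $P$ from each layer to the next. Let $n$ be the number of state-action pairs. Each of $M$ agents has a private loss $l_m\in[0,1]^n$, which may absorb a discount factor.

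Policies are Markov and may be randomized. Let $d^\pi(s,a)$ be the probability that policy $\pi$ visits $(s,a)$. The vectors $d^\pi$ form a polytope described by the flow equations, and its vertices come from deterministic policies. Define

$$L_m(\pi)=\langle d^\pi,l_m\rangle,\qquad L(\pi)=\frac1M\sum_{m=1}^M L_m(\pi).$$

The *excess loss* of $\hat\pi$ is $L(\hat\pi)-\min_\pi L(\pi)$. As in [2], the true losses of all agents count.

The center controller broadcasts a tabular softmax policy $\pi_0$ with parameter $\theta^0$, and we write $d_0=d^{\pi_0}$. From $N$ trajectories, agent $m$ computes the unbiased G(PO)MDP estimate [13]

$$\hat\nabla L_m=\frac1N\sum_{j=1}^N\sum_{t=1}^T\nabla\log\pi_0(a^j_t|s^j_t)\sum_{t'\ge t}l_m(s^j_{t'},a^j_{t'}).\tag{1}$$

The center receives $g_m=\hat\nabla L_m$ from every agent outside an unknown set $\mathcal B$ of size at most $q<M/2$. The set $\mathcal B$ and its messages may depend on all the data. We write

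$$\epsilon=q/M,\qquad \Gamma=\sqrt{2\epsilon/(1-2\epsilon)}.$$

The center knows $q$ and sees the states and actions of $N$ trajectories of $\pi_0$. It does not know $P$ or the losses. Our algorithm uses one round and our lower bounds use a fixed $\mathcal B$. Hence the results hold whether or not $\mathcal B$ may change between rounds.

## 3. ALGORITHM

Products, quotients and inequalities of vectors are taken entrywise. Let $A_m\in[-T,T]^n$ be the advantage function of $l_m$ under $\pi_0$. We use the standard identities [14, 15]

$$\nabla L_m(\theta^0)=d_0A_m,\qquad L_m(\pi)-L_m(\pi_0)=\langle d^\pi,A_m\rangle,\qquad \sum_a\pi_0(a|s)A_m(s,a)=0.\tag{2}$$

The center forms the empirical MDP, with arbitrary transitions at unseen pairs. Let $\hat d^\pi$ and $\hat d_0$ denote its visit probabilities. Let $y_m$ be $g_m/\hat d_0$ clipped to $[-T,T]$, with value zero wherever $\hat d_0=0$. By (2), $\langle\hat d^\pi,y_m\rangle$ is agent $m$'s reported assessment of $\pi$.

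A single policy is easy to evaluate robustly. Let TM denote the mean of $M$ numbers after discarding the $q$ largest and the $q$ smallest. For $Z\succeq0$, write $\|x\|_Z^2=x^\top Zx$. For any random vector $X$ and event $E$ of probability $p>0$,

$$\|\mathbb E[X|E]-\mathbb EX\|_Z^2\le\frac{1-p}{p}\,\mathbb E\|X-\mathbb EX\|_Z^2.\tag{3}$$

This follows by applying Cauchy–Schwarz to $\mathbb E[(\mathbf 1_E-p)(X-\mathbb EX)]$.

**Lemma 1.** *If $M$ numbers have standard deviation at most $\sigma'$ and at most $q$ of them are replaced, then TM is within $\Gamma\sigma'$ of the original mean.*

*Proof.* The new $j$-th order statistic lies between the original ones of ranks $j-q$ and $j+q$. So TM lies between the means of the lowest and of the highest $M-2q$ original numbers. Apply (3) with $p=1-2\epsilon$. ∎

The difficulty is that there are exponentially many policies. SMPG therefore builds a shortlist, using the convex set

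$$\mathcal Z=\{Z\succeq0:\ \operatorname{diag}(Z)\le\hat d_0\,\hat d^\pi\text{ for some policy }\pi\}.$$

Let $\nu(\Sigma)=\max_{Z\in\mathcal Z}\langle Z,\Sigma\rangle$, which is the value of a semidefinite program of polynomial size. Let $\|x\|_{\mathcal Z}=\max_{Z\in\mathcal Z}\|x\|_Z$.

Given weights $w\in[0,1/M]^M$, the procedure FILTER repeats the following steps while $w\ne0$.

1. Compute the mean $\mu_w$ and covariance $\Sigma_w$ of the $y_m$ under the normalized weights.
2. Find $Z\in\mathcal Z$ with $\langle Z,\Sigma_w\rangle\ge\nu(\Sigma_w)/2$, and record $(w,Z)$.
3. Set $\tau_m=\|y_m-\mu_w\|_Z^2$ and $\tau_{\max}=\max_{m:w_m>0}\tau_m$. Stop if $\tau_{\max}=0$. Otherwise multiply each $w_m$ by $1-\tau_m/\tau_{\max}$.

Each update zeroes a weight, so a run has at most $M$ iterates. Filtering is due to [16], and branching a filter to obtain a list appears in [17].

**Algorithm 1** Shortlist-based multi-agent policy gradient (SMPG)

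> **Center controller:**
> 1. Broadcasts $\theta^0$, receives $g_1,\dots,g_M$ and forms $y_1,\dots,y_M$.
> 2. Runs FILTER from $w_m=1/M$.
> 3. For each $(w,Z)$ recorded in step 2 and each pair $j,j'$, runs FILTER from the restriction of $w$ to $\{m:\|y_m-y_j\|_Z\le\|y_{j'}-y_j\|_Z\}$.
> 4. For each recorded $w$, shortlists a minimizer of $\langle\hat d^\pi,\mu_w\rangle$, found by dynamic programming.
> 5. Outputs the shortlisted policy with the smallest $\mathrm{TM}_m\langle\hat d^\pi,y_m\rangle$.
>
> **Agent $m$:** sends (1) if honest.

The algorithm solves $O(M^4)$ semidefinite programs, each within a factor of two. Its steps do not use $\sigma$ or $C$.

## 4. PERFORMANCE ANALYSIS

We make two assumptions.

**Assumption 1.** *For every policy $\pi$, $\frac1M\sum_m(L_m(\pi)-L(\pi))^2\le\sigma^2$.*

This restricts only how the agents assess complete policies.

**Assumption 2.** *For every policy $\pi$, $d^\pi\le Cd_0$.*

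The smallest such $C$ is the distribution mismatch coefficient, in its all-policy state-action form (cf. [14, 15]).

We first isolate the sampling error. Let $x_m$ be the value that $y_m$ would take if agent $m$ were honest. Let $\bar x$ and $\Sigma$ be the mean and covariance of $x_1,\dots,x_M$. Set

$$\zeta=\max_\pi\|\hat d^\pi-d^\pi\|_1,\quad \xi_m=\|\hat\nabla L_m-d_0A_m\|_1,\quad \xi^2=\frac1M\sum_m\xi_m^2,\quad \omega=C(\xi+4T\zeta).$$

**Lemma 2.** *Under Assumption 2, for all $\pi$ and $f\in[-1,1]^n$, the differences $\langle f\hat d^\pi,x_m\rangle-\langle fd^\pi,A_m\rangle$ have root mean square at most $\omega$ over $m$. Moreover, $\mathbb E\omega\le14C^2T^{5/2}n/\sqrt N$.*

*Proof.* The $m$-th difference has absolute value at most

$$T\zeta+C\langle d_0,|x_m-A_m|\rangle\le T\zeta+2CT\zeta+C\langle\hat d_0,|x_m-A_m|\rangle.$$

Clipping cannot increase the distance to $A_m$, so the last inner product is at most $\xi_m+T\zeta$. This proves the first claim.

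The scores along a trajectory have disjoint supports and Euclidean norms at most $\sqrt2$. Each trajectory in (1) thus contributes a vector of squared norm at most $2T^3$, and $\mathbb E\xi^2\le2nT^3/N$.

Let $J(s,a,s')=d_0(s,a)P(s'|s,a)$, with empirical frequencies $\hat J$. Then

$$d_0(s,a)\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le2\|\hat J(s,a,\cdot)-J(s,a,\cdot)\|_1.$$

Propagating errors through the layers and using $d^\pi\le Cd_0$ gives $\zeta\le T(\|\hat\rho-\rho\|_1+2C\|\hat J-J\|_1)$. By Cauchy–Schwarz, both norms have expectation at most $n\sqrt{T/N}$. The second claim follows. ∎

To analyze the relaxation, we use the positive semidefinite Grothendieck inequality with its constant rounded up.

**Lemma 3.** [18] *For positive semidefinite matrices $Z$ and $\Sigma$ of equal size, there is a vector $u$ with $u_i^2=Z_{ii}$ for all $i$ and $\langle Z,\Sigma\rangle\le2u^\top\Sigma u$.*

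**Lemma 4.** *Under Assumptions 1 and 2, $\nu(\Sigma)\le R^2$, where $R=\sqrt2(2T\sigma+\omega)$. Also, for every $\pi$ and every $\Delta\in[-2T,2T]^n$,*

$$|\langle\hat d^\pi,\Delta\rangle|\le\sqrt C\,\|\Delta\|_{\mathcal Z}+\omega.\tag{4}$$

*Proof.* Take $Z\in\mathcal Z$ with its policy $\pi$, and take $u$ from Lemma 3. Then $|u|\le(\hat d_0+\hat d^\pi)/2$. By convexity the right side equals $\hat d^{\pi'}$ for some policy $\pi'$. Hence $u=f\hat d^{\pi'}$ with $|f|\le1$.

Let $f^+$ and $f^-$ be the positive and negative parts of $f$. Define $\pi_t^\pm$ to follow $\pi'$ before layer $t$ and $\pi_0$ after it. At layer $t$ it draws $a$ from $\pi'$, keeps it with probability $f^\pm(s,a)$, and otherwise redraws from $\pi_0$. By (2),

$$L_m(\pi_t^+)-L_m(\pi_t^-)=\sum_{s\in\mathcal S_t}\sum_a f(s,a)\,d^{\pi'}(s,a)\,A_m(s,a).$$

The left side has standard deviation at most $2\sigma$ over $m$. Summing over $t$ and applying Lemma 2 gives $\sqrt{u^\top\Sigma u}\le2T\sigma+\omega$. This proves the first claim.

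For (4), let $e=\min(\hat d^\pi,C\hat d_0)$. Then $ee^\top/C\in\mathcal Z$, so $|\langle e,\Delta\rangle|\le\sqrt C\|\Delta\|_{\mathcal Z}$. Assumption 2 gives $\|\hat d^\pi-e\|_1\le(C+1)\zeta$, and $2T(C+1)\zeta\le\omega$. ∎

The next lemma shows that the list contains an accurate mean. Its bound does not deteriorate as $\epsilon$ approaches $1/2$.

**Lemma 5.** *If $\nu(\Sigma)\le R^2$, then some recorded $w$ satisfies $\|\mu_w-\bar x\|_{\mathcal Z}\le500R\sqrt\epsilon$.*

*Proof.* At an iterate $(w,Z)$, let $\alpha$ and $\beta$ be the total weights outside and inside $\mathcal B$. Let $\mu'$ be the weighted mean of the honest vectors. Put $V=\langle Z,\Sigma_w\rangle$ and $D=\|\mu'-\mu_w\|_Z$.

The weighted honest distribution arises from the normalized $w$ by conditioning on an event of probability $\alpha/(\alpha+\beta)$. It also arises from the uniform distribution on the $x_m$ by conditioning on a randomized event of probability $\alpha$. Two applications of (3) give

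$$\|\mu_w-\bar x\|_{\mathcal Z}\le\sqrt{2V\beta/\alpha}+R\sqrt{(1-\alpha)/\alpha}.\tag{5}$$

Let $S_1$ and $S_2$ be the sums of $w_m\tau_m$ outside and inside $\mathcal B$. An update removes honest and compromised weight in the ratio $S_1:S_2$. We have

$$\sum_{m\notin\mathcal B}w_m\|x_m-\mu'\|_Z^2\le\sum_{m\notin\mathcal B}w_m\|x_m-\bar x\|_Z^2\le R^2.\tag{6}$$

Together with (3), this yields

$$S_1+S_2=(\alpha+\beta)V,\qquad S_1\le R^2+\alpha D^2\le R^2+\beta V.\tag{7}$$

*A run with a margin.* Suppose a run starts with $\alpha-\beta\ge\lambda>0$, and consider its first iterate with $S_2\le S_1$. The margin does not decrease before that iterate. The iterate exists, because otherwise honest weight would survive and the run would end with $S_1=S_2=0$. At that iterate, (7) gives $V\le2R^2/\lambda$.

If $\epsilon\le1/4$, apply this to the first run with $\lambda=1-2\epsilon$. Since $\alpha\ge1-2\epsilon$ and $\beta\le\epsilon$, the bound (5) is at most $6R\sqrt\epsilon$. For any run with $\lambda=1/100$, the same argument gives $30R$.

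*Creating a margin.* Now let $\epsilon>1/4$, so that an error of $250R$ suffices. Take the first iterate of the first run with $S_2\le2S_1$, which exists for the same reason. The honest weight removed before it is at most half the compromised weight removed. Hence $\alpha\ge1/4$ and $\alpha\ge\beta$, and (7) gives $V\le12R^2+3D^2$. If $D\le100R$, then (5) is at most $250R$.

Otherwise $V\le4D^2$. Under the normalized weights, the scalar $(y_m-\mu')^\top Z(\mu_w-\mu')/D$ has mean $D$ and variance at most $4D^2$. By Cantelli's inequality, it exceeds $D/2$ with probability at least $1/17$. So weight at least $1/68$ lies farther than $D/2$ from $\mu'$ in $\|\cdot\|_Z$.

By (6), the honest weight farther than $D/4$ from $\mu'$ is at most $0.0016$, and some honest $y_j$ lies within $2R\le D/8$ of $\mu'$. Restricting $w$ to the ball of radius $3D/8$ around $y_j$ therefore leaves a margin of at least $1/68-2(0.0016)>1/100$. Step 3 of the algorithm tries this restriction. ∎

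To keep the numbers short, weights can be rounded down to multiples of $10^{-4}M^{-3}$. A run then loses at most $10^{-4}/M$ additional weight, which affects only the constants above.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, let $\eta,\delta\in(0,1)$ and $N\ge cC^5T^5n^2/((1-2\epsilon)\delta^2\eta^2)$. With probability at least $1-\delta$, under every attack, the excess loss of SMPG is at most*

$$2\sigma\Gamma+cT\sigma\sqrt{C\epsilon}+\eta.$$

*If the shortlist is replaced by all deterministic policies, the excess loss is at most $2\sigma\Gamma+\eta$.*

*Proof.* Take $w$ from Lemma 5. By (2) and Lemmas 2 and 4, every policy satisfies

$$|\langle\hat d^\pi,\mu_w\rangle-(L(\pi)-L(\pi_0))|\le500R\sqrt{C\epsilon}+2\omega.$$

So the shortlist contains a policy whose excess loss is at most twice this amount.

By Lemmas 1 and 2, step 5 estimates every $L(\pi)-L(\pi_0)$ within $(\sigma+\omega)\Gamma+\omega$. Selection adds at most twice this error. The terms containing $\omega$ total $O(\omega\sqrt{C/(1-2\epsilon)})$. By Lemma 2 and Markov's inequality, they are at most $\eta$ with probability at least $1-\delta$.

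If all deterministic policies are listed, an optimal policy is among them and only the selection error remains. ∎

The error floor in this theorem has no dependence on the number of states beyond $C$. The term $\sqrt{C\epsilon}$ enters only when exhaustive search is replaced by a shortlist.

## 5. LOWER BOUNDS

The first term of Theorem 1 is necessary by the usual indistinguishability argument.

**Theorem 2.** *Let $q\ge1$ and $0<\sigma\le\frac12\sqrt{2\epsilon(1-2\epsilon)}$. For every algorithm, there is an instance with one state and two actions, satisfying Assumption 1, on which the excess loss is at least $\sigma\Gamma/2$ with probability at least $1/2$.*

*Proof.* Let $\Delta=\sigma/\sqrt{2\epsilon(1-2\epsilon)}$. The first action costs every agent $1/2$. For the second action, $q$ agents behave as if their loss were $1/2+\Delta$, another $q$ as if it were $1/2-\Delta$, and the rest have loss $1/2$. The true loss of these $2q$ agents may be $1/2+\Delta$ for all of them, or $1/2-\Delta$ for all of them. The two instances are indistinguishable and satisfy Assumption 1. The two excess losses of any policy sum to $2\epsilon\Delta=\sigma\Gamma$. ∎

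For the second term, we encode a Boolean formula in an MDP. The agents' reports will disagree strongly only along the formula's solution, and that disagreement will come entirely from the attackers. We start from the line-point test.

**Lemma 6.** [19, Theorem 1.5] *There is an absolute constant $c_0$ such that the following holds for $\eta\in(0,1/2)$, $D\ge1$ and every finite field with $|\mathbb F|\ge(D/\eta)^{c_0}$. Suppose that $f:\mathbb F^j\to\mathbb F$ has expected agreement at least $2\eta$, on a uniformly random line, with the best univariate polynomial of degree at most $D$. Then $f$ agrees with a polynomial of total degree at most $D$ on at least an $\eta$ fraction of $\mathbb F^j$.*

The next lemma gives a two-prover game in which all but the canonical answers fail, even for a satisfiable formula. Its ingredients are standard: arithmetization and curves [20], the linearization operators of [21], and list decoding from a low-degree test [22].

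**Lemma 7.** *Let $\Phi$ be a 3-CNF formula on $2^\ell$ variables with at most one satisfying assignment, and let $\delta\in(0,1/2)$. In time $(\ell/\delta)^{O(\ell^3)}$ one can construct:*

- *a field $\mathbb F$ of characteristic two and size at least $1/\delta$, and finite $\mathbb F$-vector spaces $\mathcal U$ and $\mathcal V$;*
- *a vector space $\Psi$ of functions $\mathbb F^2\to\mathbb F$;*
- *for each $v\in\mathcal V$, a map $v(\cdot):\mathbb F^2\to\mathcal U$ and a set $\Psi_v\subseteq\Psi$.*

*If $\Phi$ is satisfiable, there is $F^*:\mathcal U\to\mathbb F$ with $\psi_v^*:=F^*\circ v\in\Psi_v$ for all $v$, and we put $\Psi_v'=\Psi_v\setminus\{\psi_v^*\}$. Otherwise we put $\Psi_v'=\Psi_v$. In both cases, every $f:\mathcal U\to\mathbb F$ satisfies*

$$\mathbb E_v\max_{\psi\in\Psi_v'}\Pr_{p\in\mathbb F^2}[\psi(p)=f(v(p))]\le\delta,\tag{8}$$

*where an empty maximum is zero.*

*Proof.* Take $|\mathbb F|$ to be a power of two that is a sufficiently large polynomial in $\ell/\delta$.

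*Identities with a unique solution.* Index the variables by $\{0,1\}^\ell$ and let $r=3\ell+3$. Identify the clause $\bigvee_{i=1}^3(z_{x^i}=c_i)$ with the point $x=(x^1,x^2,x^3,c_1,c_2,c_3)\in\{0,1\}^r$. For every variable $z$, add the clause $(z=0)\vee(z=1)\vee(z=1)$. Let $\tilde\Phi$ be the multilinear extension of the indicator of the clause set.

Write $E_jQ=(1-x_j)Q|_{x_j=0}+x_jQ|_{x_j=1}$. Consider the following identities for polynomials $G,Q_0,\dots,Q_r$ in $r$ variables:

$$G(x)=G(x^1,0),\qquad G=E_jG\quad(j\le\ell),$$
$$Q_0(x)=\tilde\Phi(x)\prod_{i=1}^3\big(G(x^i,0)-c_i\big),\qquad Q_j=E_jQ_{j-1}\quad(j\le r),\qquad Q_r=0.$$

The first line says that $G$ is multilinear and depends only on $x^1$. Then $G$ determines every $Q_j$, and $Q_r$ is the multilinear extension of $Q_0$ restricted to $\{0,1\}^r$. Thus $Q_r=0$ exactly when $G$ is Boolean on $\{0,1\}^\ell$ and satisfies $\Phi$.

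Fix distinct $e_0,\dots,e_{r+1}\in\mathbb F$ with Lagrange polynomials $\Lambda_j$. Represent the unknowns by one polynomial $F$ on $\mathcal U=\mathbb F^{r+1}$, with $Q_j=F(\cdot,e_j)$ and $G=F(\cdot,e_{r+1})$. Add the identity $F(x,e)=\sum_j\Lambda_j(e)F(x,e_j)$. The system has exactly one solution $F^*$ if $\Phi$ is satisfiable, and none otherwise. That solution has degree at most $D=3r+1$.

Checking the identities at a point $w\in\mathcal U$ requires the values of $F$ at $k=O(\ell)$ points $u_1(w),\dots,u_k(w)$. A nonsolution of degree at most $D$ violates an identity of degree at most $4D$. By the Schwartz–Zippel lemma, it passes at a random $w$ with probability at most $4D/|\mathbb F|$.

*The maps and labels.* Fix distinct $t_1,\dots,t_k\in\mathbb F$. Let $\gamma_w$ be the curve of degree below $k$ with $\gamma_w(t_i)=u_i(w)$. For $v=(w,y,z)\in\mathcal V=\mathcal U^3$, set

$$v(p_1,p_2)=\gamma_w(p_1)+y\prod_{i=1}^k(p_1-t_i)+p_2z.$$

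Let $\Psi$ consist of the bivariate polynomials of total degree at most $Dk$ and degree at most $D$ in $p_2$. Then $|\Psi|=|\mathbb F|^{O(\ell^3)}$. Let $\Psi_v$ contain those $\psi$ whose values $\psi(t_i,0)$ pass the check at $w$ in place of $F(u_i(w))$. In particular, $F^*\circ v\in\Psi_v$.

*Soundness.* Fix $f$, let $\psi_v$ attain the maximum in (8) when $\Psi'_v$ is nonempty, and put $\eta=\delta/4$. Let $\mathcal F$ be the set of polynomials of degree at most $D$ that have agreement at least $\eta/2$ with $f$. Two distinct members have agreement at most $D/|\mathbb F|$, so inclusion–exclusion gives $|\mathcal F|\le4/\eta$. Let $\mathcal U_0$ be the set of points where $f$ agrees with a member of $\mathcal F$.

For $F\in\mathcal F$, the equality $\psi_v=F\circ v$ requires that $F$ be a nonsolution that passes at $w$. When the equality fails, the two sides agree on at most a $Dk/|\mathbb F|$ fraction of $\mathbb F^2$. Hence agreements with $v(p)\in\mathcal U_0$ contribute at most $(4/\eta)(4D+Dk)/|\mathbb F|\le\eta$ to (8).

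Define $f'=f$ outside $\mathcal U_0$. On $\mathcal U_0$, let $f'(u)$ be the $(D+1)$-st power of the first coordinate of $u$. Every polynomial of degree at most $D$ has agreement at most $\eta/2+(D+1)/|\mathbb F|<\eta$ with $f'$. By Lemma 6, the expected best agreement of $f'$ on a line is below $2\eta$.

Except with probability $(k+1)/|\mathbb F|\le\eta$, we have $p_1\notin\{t_1,\dots,t_k\}$ and $z\ne0$. Given this, $v(p_1,\cdot)$ is a uniformly random line, on which $\psi_v$ has degree at most $D$. So agreements outside $\mathcal U_0$ contribute at most $3\eta$, and (8) follows. ∎

We now turn the game into an MDP. Let $K\ge16$ be a power of two and apply Lemma 7 with $\delta=K^{-3}$. Let $h:\mathbb F\to[K]$ be given by the first $\log_2K$ bits of a random affine function. Its values are uniform and pairwise independent. Let $\chi:\Psi\to\{\pm1\}$ be a uniformly random character of the additive group of $\Psi$.

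- The first state is $(u,h)$, where $u$ is distributed as $v(p)$ for uniform $(v,p)$. The action is $a\in[K]$.
- The second state is $(v,p,h,a,\chi)$, where $(v,p)$ is uniform subject to $v(p)=u$ and $\chi$ is independent. The action is $b\in\{\pm1\}$.

The uniform policy has mismatch coefficient $2K$, regardless of the size of the game.

Let $I=\{(v,\psi):\psi\in\Psi_v\}$. Let $I^*$ consist of the pairs $(v,\psi_v^*)$, with $I^*=\emptyset$ if $\Phi$ is unsatisfiable. For $i=(v',\psi)\in I$, define a function of the second state and action, and its expectation, by

$$\phi_i=|\mathcal V|\cdot\mathbf 1\{v=v'\}\cdot\mathbf 1\{h(\psi(p))=a\}\cdot b\,\chi(\psi),\qquad Y_i(\pi)=\mathbb E_\pi\phi_i\in[-1,1].$$

If $\Phi$ is satisfiable, the policy $a=h(F^*(u))$, $b=\chi(\psi_v^*)$ has $Y_i=1$ for all $i\in I^*$. The remaining coordinates are small under every policy.

**Lemma 8.** *Every policy satisfies $\sum_{i\in I\setminus I^*}Y_i(\pi)^2\le3|\mathcal V|/K$.*

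*Proof.* The sum is convex in $d^\pi$, so we may assume that $\pi$ is deterministic. Let $a(u,h)$ be its first action, and define

$$H(u,z)=\Pr_h[h(z)=a(u,h)],\qquad \hat b_{v,p,h}(\psi)=\mathbb E_\chi[b\,\chi(\psi)].$$

By Cauchy–Schwarz,

$$Y_{v,\psi}^2\le\mathbb E_{p,h}\big[\hat b_{v,p,h}(\psi)^2\big]\cdot\mathbb E_pH(v(p),\psi(p)).$$

Parseval's identity gives $\sum_\psi\hat b_{v,p,h}(\psi)^2=1$. Therefore

$$\sum_{\psi\in\Psi_v'}Y_{v,\psi}^2\le\max_{\psi\in\Psi_v'}\mathbb E_pH(v(p),\psi(p)).\tag{9}$$

Fix $u$, and suppose that $j\ge1$ values $z$ have $H(u,z)>2/K$. Let $N_a$ count those that $h$ sends to $a$. Each $N_a$ has mean $j/K$ and variance at most $j/K$. Hence

$$\frac{2j}K<\mathbb E\max_aN_a\le\frac jK+\Big(\sum_a\operatorname{Var}N_a\Big)^{1/2}\le\frac jK+\sqrt j,$$

so $j<K^2$. We can thus choose functions $f_1,\dots,f_{K^2}$ with $H(u,z)\le2/K+\sum_t\mathbf 1\{z=f_t(u)\}$ for all $u$ and $z$. Averaging (9) over $v$ and applying (8) to each $f_t$ gives $2/K+K^2\delta=3/K$. ∎

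In the next theorem, the algorithm is given the MDP, $q$, $\sigma^2$, and a complete loss table from each agent. At most $q$ of the tables are false. An attacker can simply behave like an honest agent holding its false table. The theorem therefore covers protocols with any messages and any number of rounds, provided that their total computation is quasi-polynomial.

**Theorem 3.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}})$, and fix $\epsilon\in(0,1/2)$. Consider instances satisfying Assumptions 1 and 2, with uniform $\pi_0$, $q=\lfloor\epsilon M\rfloor$, and $M,1/\sigma\le\operatorname{poly}(n)$. No randomized quasi-polynomial-time algorithm guarantees excess loss at most*

$$\tfrac1{10}\,\sigma\sqrt{C\epsilon}$$

*with probability $2/3$ in any of the following cases:*

*(a) $T\ge2$ and $C\ge32$ are any fixed constants;*

*(b) every state has two actions, $T\ge5$ is any fixed constant, and $C=2^T$;*

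*(c) $T=2$ and the mismatch coefficient $C$ is at least $2^{(\log n)^{1-\gamma}}$, for any fixed $\gamma\in(0,1)$.*

*Proof.* Valiant and Vazirani [23] give a randomized polynomial-time reduction that preserves unsatisfiability and, with inverse-polynomial probability, turns a satisfiable formula into a uniquely satisfiable one. Conversion to 3-CNF and padding with forced variables preserve the number of solutions. It therefore suffices to accept uniquely satisfiable formulas with probability $2/3$ and never to accept unsatisfiable ones.

For (a), let $K$ be the largest power of two with $2K\le C$. Use the MDP above, followed by dummy layers if $T>2$.

*The agents.* Let $\epsilon'$ be the power of two in $(\epsilon/2,\epsilon]$, and put $\varrho=\epsilon'/|\mathcal V|$. Embed $I$ in the smallest field $\mathbb F'$ of characteristic two and size at least $\max(|I|,1/\varrho)$. Fix a subset $W\subset\mathbb F'$ of density $\varrho$. The agents are the pairs $m=(m_1,m_2)\in\mathbb F'^2$. For uniform $m$, the bits $X_{m,i}=\mathbf 1\{m_1i+m_2\in W\}$ are pairwise independent with mean $\varrho$.

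Let $\kappa=1/(2|\Psi||\mathcal V|)$. Losses are zero outside the second layer. On that layer, the reported and true losses are

$$\tilde l_m=\frac12+\kappa\sum_{i\in I}(X_{m,i}-\varrho)\phi_i,\qquad l_m=\tilde l_m-\kappa\sum_{i\in I^*}X_{m,i}\phi_i.$$

Both lie in $[0,1]$, since at most $|\Psi|$ of the $\phi_i$ are nonzero at any state. The reported tables can be computed without knowing a satisfying assignment.

*The instance is valid.* A report is false only if $X_{m,i}=1$ for some $i\in I^*$. This holds for at most $\varrho|\mathcal V|M\le\epsilon M$ agents. By pairwise independence and Lemma 8, every policy satisfies

$$\operatorname{Var}_mL_m(\pi)=\kappa^2\varrho(1-\varrho)\sum_{i\in I\setminus I^*}Y_i(\pi)^2\le\frac{3\kappa^2\epsilon'}K=:\sigma^2.$$

The instance has size $(K\ell)^{O(\ell^3)}$, which is quasi-polynomial in the size of $\Phi$. Both $M$ and $1/\sigma$ are polynomial in $n$.

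*Deciding the formula.* Run the algorithm to obtain $\hat\pi$, and accept if $\sum_{i\in I}Y_i(\hat\pi)^2\ge|\mathcal V|/4$. If $\Phi$ is unsatisfiable, Lemma 8 rules out acceptance, because $3/K<1/4$. If $\Phi$ is uniquely satisfiable, then

$$L(\pi)=\frac12-\kappa\epsilon'\,\mathbb E_vY_{v,\psi_v^*}(\pi),\qquad \min_\pi L(\pi)=\frac12-\kappa\epsilon'.$$

Since $K>C/4$ and $\epsilon'>\epsilon/2$,

$$\frac{\kappa\epsilon'}2=\frac\sigma2\sqrt{\frac{K\epsilon'}3}>\frac\sigma2\sqrt{\frac{C\epsilon}{24}}>\frac1{10}\sigma\sqrt{C\epsilon}.$$

Whenever the algorithm succeeds, we thus have $\mathbb E_vY_{v,\psi_v^*}(\hat\pi)\ge1/2$. Jensen's inequality shows that we accept. This proves (a).

For (b), take $K=2^{T-1}$ and let the policy choose $a$ one bit at a time, with the state recording the bits chosen so far. The rest of the argument is unchanged.

For (c), take $K=2^{\ell^j}$ and $C=2K$, where $j$ is a constant with $j/(j+3)>1-\gamma$. Then $\log n=O(\ell^{j+3})$. The reduction remains quasi-polynomial, and $\log C\ge(\log n)^{1-\gamma}$ for large $\ell$. ∎

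To combine the results, say that an algorithm has *price* $\Pi$ if, for every $\eta>0$, it achieves excess loss at most $\Pi\sigma+\eta$ with probability $2/3$. Call it efficient if its time is polynomial in the instance size and $1/\eta$.

**Corollary 1.** *Fix $T\ge2$, $C\ge32$ and a bound $\epsilon\in(0,1/2)$ on the fraction of attackers. Under Assumptions 1 and 2, the best price with unlimited computation lies between $\Gamma/2$ and $2\Gamma$. If $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}})$, the best efficient price lies between $\frac1{20}(\Gamma+\sqrt{C\epsilon})$ and $2\Gamma+cT\sqrt{C\epsilon}$.*

*Proof.* The upper bounds are Theorem 1. Theorem 2, with dummy layers and $q/M$ approaching $\epsilon$, gives the lower bound $\Gamma/2$. In Theorem 3, $1/\sigma$ is polynomial, so an efficient algorithm can take $\eta$ to be any small constant multiple of $\sigma$. Its price is therefore at least $\sqrt{C\epsilon}/10$. Averaging the two lower bounds completes the proof. ∎

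## 6. CONCLUSION

We have determined, up to constants at each fixed horizon $T\ge2$, the price of Byzantine attackers in tabular cooperative RL with bounded disagreement among the agents. Distribution mismatch plays no role when computation is unlimited. Under a worst-case complexity assumption, it costs efficient algorithms a term of order $\sigma\sqrt{C\epsilon}$ for $C\ge32$, and SMPG attains this order for every honest majority. It remains open whether the factor $T$ in Theorem 1 is needed, and whether Theorem 3 follows from $\mathrm{NP}\ne\mathrm{RP}$ alone. We have not optimized the sample size.
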